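# A Cubic Delay Threshold for Sparse Consensus Controllers on Vertex-Transitive Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how fast communication delays must grow for a sparse controller to give the fastest consensus. Agents are single integrators on a vertex-transitive graph of bounded degree. They use static symmetric gains of either sign over $n$ hops, with a common delay. When the delay is $f(n)$, we prove that the nearest-neighbor architecture is optimal up to a constant on all such graphs if and only if $f(n)$ grows at least as fast as $n^3$. The necessity comes from 3-regular Cayley graphs on which $n$ hops improve the optimal condition number by a factor of order $n^3$, whereas Chebyshev acceleration guarantees order $n^2$. When the delay also grows as a positive power of the number of neighbors, and as a power of $n$, we prove that the nearest-neighbor or the all-to-all architecture is always optimal up to a constant. The number of agents and the diameter then decide which.

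## I. Introduction

Consensus protocols are a basic component of distributed control and estimation. Long-range links spread information in fewer steps, but on a shared or multi-hop channel they also make every measurement older. Older measurements call for smaller gains, so a denser controller can be slower.

One line of work studies this trade-off directly. Vanka, Gupta and Haenggi [3], [4] considered interference-limited lattices and random geometric networks, where a longer range helps in dimension one and stops helping in higher dimensions. Ballotta, Jovanović and Schenato [2] exhibited the trade-off for the steady-state variance, and [5] treats delayed control of spatially invariant systems. Closest to this paper, Ballotta and Gupta [1] showed how to compute the fastest gains for each architecture. They observed numerically that sparse architectures win once delays grow fast enough. Their work leaves open what growth is fast enough, and on which networks an intermediate architecture can beat both extremes.

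A second line of work concerns delay-free averaging. Optimal weights solve a semidefinite program and may be negative [6]. For nonnegative weights, their performance is governed by vertex expansion [7]. Chebyshev polynomials reduce a condition number $\kappa$ to a constant with $\sqrt\kappa$ hops [8]. Such filters are special cases of general multi-hop gains [9]. On rings this quadratic improvement is of the best possible order, which suggests a quadratic threshold for the delays.

In this paper, we answer both questions, up to constant factors, for vertex-transitive networks of bounded degree. These are the networks that look the same from every agent. They include rings, tori and Cayley graphs of arbitrary finite groups.

- *The threshold is cubic.* With $n$ hops the optimal condition number improves by at most $O(n^3)$, and 3-regular Cayley graphs attain this order (Theorem 1). Hence the nearest-neighbor controller is order-optimal on the whole class exactly when delays grow at least cubically (Theorem 2). With linear delays, the best consensus time can be the cube root of the relaxation time.
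- *Congestion removes the intermediate optimum.* Suppose the delay is $n^\alpha b_n^\beta$, where $b_n$ is the size of an $n$-hop neighborhood, $\alpha\ge0$ and $\beta>0$. Then one of the two extreme architectures is order-optimal (Theorem 3). This extends the lattice dichotomy of [3], in the dynamics of [1], to the whole class.

The deep results that we use are Kassabov's expanders [12], the Conway–Thompson lattices [13], and a growth theorem of Tessera and Tointon [10] that rests on [11].

Section II states the problem. Section III bounds the performance of a given architecture, and Section IV compares architectures. Section V concludes. The longer proofs are in the Appendix.

## II. Setup

### A. System Model

**Agent Dynamics.** Each of $N\ge3$ agents obeys $x_i(k+1)=x_i(k)+u_i(k)$.

**Assumption 1 (Network).** The graph $\mathcal G_1$ is connected, simple and vertex-transitive, with degree at most a fixed $\Delta\ge3$.

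We write $D$ for its diameter, $L$ for its Laplacian, and $\gamma=\lambda_2(L)$. A ball of radius $n$ has $b_n$ vertices. The architecture $\mathcal G_n$ links all agents at distance at most $n$ in $\mathcal G_1$, so $\mathcal G_D$ is complete.

**Assumption 2 (Gains and delays [1]).** With architecture $\mathcal G_n$, all measurements have the same integer delay $\tau_n\ge1$. The gain matrix lies in the set $\mathcal K_n$ of real symmetric matrices $K$ such that $K\mathbf 1=0$ and $K_{ij}=0$ whenever $\operatorname{dist}(i,j)>n$.

**Feedback Control.** The closed loop is
$$x(k+1)=x(k)-Kx(k-\tau_n).\tag{1}$$

### B. Problem Formulation

Let $\lambda_2\le\dots\le\lambda_N$ be the eigenvalues of $K$ on $\mathbf 1^\perp$. Let $\rho(\lambda)$ be the largest modulus of a root of $z^{\tau_n+1}-z^{\tau_n}+\lambda$. The convergence rate of (1) is $R(K)=\max_{j\ge2}\rho(\lambda_j)$. By [2, Proposition 4], $R(K)<1$ if and only if
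$$0<\lambda_j<2\sin\frac{\pi}{2(2\tau_n+1)},\qquad j=2,\dots,N.\tag{2}$$
We define the *consensus time* of $\mathcal G_n$ as
$$T_n=\Big(1-\inf_{K\in\mathcal K_n}R(K)\Big)^{-1}.$$

**Problem 1 (Optimal architecture [1]).** Find $T^*=\min_{1\le n\le D}T_n$ and a minimizer $n^*$.

We write $X\lesssim Y$ if $X\le CY$ with $C$ depending only on $\Delta$ and on the delay law. We write $X\asymp Y$ if both $X\lesssim Y$ and $Y\lesssim X$. An architecture is *order-optimal* if $T_n\lesssim T^*$.

## III. Control Design

### A. Reduction to a Condition Number

As in [1], the gains are designed through the optimal condition number
$$\kappa_n=\min\{\lambda_N(K)/\lambda_2(K):K\in\mathcal K_n,\ \lambda_2(K)>0\}.$$
It is nonincreasing in $n$ and equals $1$ for $n\ge D$.

**Lemma 1 (Consensus time).** For every $n$, $\ \tau_n\kappa_n/5\le T_n\le4\tau_n\kappa_n$.

*Proof.* See Appendix A. ∎

**Lemma 2 (Nearest-neighbor gains).** It holds that $1/\gamma\le\kappa_1\le2\Delta/\gamma\le2\Delta D^2$.

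*Proof.* If $K\in\mathcal K_1$ has norm one, then $|K_{ij}|\le1$. Therefore
$$x^\top Kx=-\sum_{\{i,j\}\text{ edge}}K_{ij}(x_i-x_j)^2\le x^\top Lx,$$
which gives $\lambda_2(K)\le\gamma$. The choice $K=L$ gives the second inequality. The third is known and is reproved in Appendix B. ∎

Thus $\kappa_1$ is comparable to the relaxation time $1/\gamma$. Chebyshev acceleration [8, Sec. 4.2] gives
$$\kappa_n\le4\quad\text{for } n\ge\sqrt{\kappa_1}.\tag{3}$$

### B. Limits of Multi-Hop Gains

**Proposition 1 (Gain from $n$ hops).** Under Assumption 1,
$$\kappa_1\le15\,\Delta\,n^2(1+\log b_n)\,\kappa_n .$$
If $K\in\mathcal K_n$ has $\lambda_2(K)>0$ and nonnegative link weights $-K_{ij}$, $i\ne j$, then $\kappa_1\le2\Delta n^2\lambda_N(K)/\lambda_2(K)$.

*Proof.* See Appendix B. ∎

The logarithm can be of order $n$. Our main result shows that negative weights can collect all of this extra factor.

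**Theorem 1 (Cubic law).**

(a) Under Assumption 1, $\kappa_1\lesssim n^3\kappa_n$ for every $n$.

(b) There are absolute constants $c,C>0$ such that, for every $n$, some 3-regular Cayley graph $\mathcal H_n$ has $\kappa_1\ge cn^3$ and $\kappa_n\le C$.

*Proof.* Part (a) follows from Proposition 1 and $b_n\le\Delta^{n+1}$. For part (b), see Appendix C. ∎

The idea behind (b) is as follows. A word of length $O(n)$ can name any of exponentially many directions in a space of dimension $d\asymp n$, and then travel a distance of order $n$ in that direction. Nonnegative weights must share their mass among the $d$ coordinates. An oscillating band-limited kernel acts on all coordinates at full strength, and so gains a further factor $d$.

On graphs of large diameter, the improvement is at most quadratic.

**Lemma 3 (Large diameter).** Under Assumption 1, if $N\le AD^r$ with $r\ge1$, then $\kappa_n\ge c(A,r)\,D^2/n^2$ for every $n$.

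*Proof.* See Appendix D. ∎

## IV. Optimal Architecture

### A. Delays That Grow with the Number of Hops

**Theorem 2 (Delay threshold).** Let $\tau_n=f(n)$ with $f$ nondecreasing, and let $\mathcal G_1$ range over the graphs of Assumption 1.

(a) The ratio $T_1/T^*$ is bounded if and only if $\inf_nf(n)/n^3>0$.

(b) If $f(n)/n^3\to\infty$, then $n^*$ is bounded. If $\inf_n f(n)/n^3=0$, then $n^*$ is unbounded, already on 3-regular Cayley graphs.

(c) If $f(n)=\lceil n^\alpha\rceil$ with $\alpha>0$, then
$$\kappa_1^{\min\{\alpha/3,\,1\}}\lesssim T^*\lesssim\kappa_1^{\min\{\alpha/2,\,1\}},$$
and both orders are attained.

*Proof.* Lemma 1 and Theorem 1(a) give
$$T_j\gtrsim f(j)\max\{1,\kappa_1/j^3\},\qquad T_1\asymp\kappa_1.\tag{4}$$
In particular $T_j\gtrsim T_1f(j)/j^3$. This proves sufficiency in (a) and the first claim in (b).

On $\mathcal H_n$ we have $T^*\lesssim f(n)$, while (4) gives $T_j\gtrsim n^3/j^3$. Along a sequence with $f(n)/n^3\to0$, it follows that $T_j/T^*\to\infty$ for every fixed $j$. This completes (a) and (b).

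The lower bound in (c) follows from (4), because $\max\{1,x\}\ge x^s$ for $0\le s\le1$. It is attained by $\mathcal H_n$, using $n$ hops if $\alpha<3$ and one hop otherwise. The upper bound follows by using either one hop or $\min\{D,\lceil\sqrt{\kappa_1}\rceil\}$ hops, together with (3). On a ring, Lemmas 2 and 3 give $\kappa_1\asymp D^2$ and $T_j\gtrsim j^\alpha\max\{1,D^2/j^2\}$, so rings attain it. ∎

**Remark 1 (Negative weights).** By Proposition 1, quadratic delays already make the nearest-neighbor controller order-optimal if link weights must be nonnegative. Negative weights are therefore responsible for the range $2\le\alpha<3$.

**Remark 2 (Cube-root averaging).** Consider any linear protocol, possibly time-varying or with memory, that runs for $n$ rounds on $\mathcal G_1$. Suppose it maps $x$ to $Wx$, where $W\mathbf 1=\mathbf 1$ and $\|W-\mathbf 1\mathbf 1^\top/N\|\le1/2$. Then $(I-W)^\top(I-W)\in\mathcal K_{2n}$ has condition number at most $9$, so $n\gtrsim\gamma^{-1/3}$. If message size is unrestricted, this order is achieved on $\mathcal H_n$ by a bounded power of $I-K/\|K\|$, with $K$ optimal in $\mathcal K_n$.

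### B. Delays That Grow with the Number of Neighbors

**Theorem 3 (All or nothing).** Let $\tau_n=\lceil n^\alpha b_n^\beta\rceil$ with $\alpha\ge0$ and $\beta>0$. Under Assumption 1,
$$T^*\asymp\min\{T_1,T_D\},\qquad \frac{T_1}{T^*}\asymp\max\Big\{1,\frac{D^{2-\alpha}}{N^\beta}\Big\}.$$

*Proof.* See Appendix E. ∎

For example, $\tau_n=b_n$ models one time slot per agent in a neighborhood. The cost of using only nearest neighbors is then of order $\max\{1,D^2/N\}$. It is of order $N$ on rings and bounded on square tori of fixed dimension at least two, in agreement with [3], [4].

**Corollary 1 (Intermediate architectures).** Let $\tau_n=\lceil n^\alpha b_n^\beta\rceil$ with $\alpha,\beta\ge0$. The ratio $\min\{T_1,T_D\}/T^*$ is unbounded over the graphs of Assumption 1 if and only if $\beta=0$ and $0<\alpha<3$.

*Proof.* The ratio is bounded for $\beta>0$ by Theorem 3, and for $\beta=0$, $\alpha\ge3$ by Theorem 2. For $\alpha=\beta=0$ the complete graph is optimal. In the remaining cases, $\mathcal H_n$ has $T^*\lesssim n^\alpha$ and $T_1\gtrsim n^3$. Lemma 2 gives $D\gtrsim n^{3/2}$, hence $T_D\gtrsim n^{3\alpha/2}$. ∎

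## V. Conclusion

On vertex-transitive networks of bounded degree, cubic growth of the delay in the number of hops is necessary and sufficient for nearest-neighbor control to be always order-optimal. Among power laws, an intermediate architecture can win by an unbounded factor only if the delay is subcubic and independent of the number of neighbors.

These are statements about orders of magnitude. They do not locate the exact minimizer on a given graph, and the constants in Theorem 3 are not explicit. The graphs $\mathcal H_n$ are extremely large, and it remains open how small such examples can be.

## Appendix

### A. Proof of Lemma 1

Write $\tau=\tau_n$, $z_0=\tau/(\tau+1)$, and $\lambda_{\rm b}=z_0^\tau(1-z_0)$. Then $z_0^\tau\ge1/e$ and $\lambda_{\rm b}\ge1/(4\tau)$.

Let $0<\lambda<\lambda_{\rm b}$. By Rouché's theorem, $z^\tau(z-1)+\lambda$ has $\tau$ roots in $|z|<z_0$. The remaining root lies in $(z_0,1)$ and satisfies $1-z=\lambda z^{-\tau}$. Hence
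$$\lambda\le1-\rho(\lambda)\le e\lambda ,$$
and by continuity this also holds at $\lambda_{\rm b}$.

Let $\lambda>\lambda_{\rm b}$. The derivative of the polynomial vanishes at $z_0$, so the Gauss–Lucas theorem gives $\rho(\lambda)\ge z_0$. Again $1-\rho(\lambda)\le e\lambda_{\rm b}\le e\lambda$.

By (2), every stabilizing $K$ therefore has
$$1-R(K)\le e\lambda_2\le \frac{e\pi}{(2\tau+1)\kappa_n}\le\frac5{\tau\kappa_n}.$$
Conversely, scale a minimizer of the condition number so that $\lambda_N=\lambda_{\rm b}$. Then $1-R(K)\ge\lambda_{\rm b}/\kappa_n\ge1/(4\tau\kappa_n)$. ∎

### B. Proof of Proposition 1

**Spectral embedding.** We use the standard embedding by an eigenspace; see, e.g., [14]. The orthogonal projection onto the $\gamma$-eigenspace of $L$ commutes with all automorphisms, so its diagonal is constant. Rescale it to a matrix $\Sigma$ with unit diagonal. Then $\Sigma$ is the Gram matrix of unit vectors $y_i$, and $\Sigma\mathbf 1=0$. Put
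$$\psi_{ij}=1-\Sigma_{ij}=\tfrac12|y_i-y_j|^2.$$
The identity $(L\Sigma)_{ii}=\gamma$ reads $\sum_{j\sim i}\psi_{ij}=\gamma$. By the triangle inequality,
$$0\le\psi_{ij}\le\gamma\operatorname{dist}(i,j)^2.\tag{5}$$
Since $\Sigma\mathbf 1=0$, some $\psi_{ij}$ is at least $1$. Thus $\gamma D^2\ge1$, which completes Lemma 2.

Let $K\in\mathcal K_n$ have $\lambda_2(K)>0$ and $\lambda_N(K)=1$. Then
$$\lambda_2(K)\le\frac1N\operatorname{tr}(K\Sigma)=-\frac1N\sum_{i,j}K_{ij}\psi_{ij}.\tag{6}$$

**Nonnegative weights.** Here $\sum_{j\ne i}|K_{ij}|=K_{ii}\le1$. So (5) and (6) give $\lambda_2(K)\le\gamma n^2$, and Lemma 2 yields the second claim.

**Signed weights.** Consider the entire function
$$g(z)=\frac1N\sum_{i,j}K_{ij}e^{-z^2\psi_{ij}}.$$
Its coefficient of $z^2$ is the right-hand side of (6). For real $z$, the matrix with entries $e^{-z^2}e^{z^2\Sigma_{ij}}$ has unit diagonal and is positive semidefinite, by the Schur product theorem. Hence $0\le g\le1$ on the real axis.

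Each row of $K$ has Euclidean norm at most one and at most $b_n$ nonzero entries. With (5), this gives
$$|g(z)|\le\sqrt{b_n}\,\exp\big(\gamma n^2(\operatorname{Im}z)^2\big).$$
Set $\ell=1+\frac12\log b_n$ and $Y=\sqrt{\ell/(\gamma n^2)}$. Then $|g|\le e^{2\ell}$ on the strip $|\operatorname{Im}z|\le Y$. Hadamard's three-lines theorem improves this to $|g(z)|\le e^{2\ell|\operatorname{Im}z|/Y}$ on the strip.

In particular $|g|\le e^2$ on the circle $|z|=Y/\ell$. Cauchy's estimate and (6) give
$$\lambda_2(K)\le e^2\ell^2/Y^2=e^2\ell\,\gamma n^2.$$
The first claim follows from $\kappa_1\le2\Delta/\gamma$ and $2e^2<15$. ∎

### C. Proof of Theorem 1(b)

In this appendix all constants, including those in $O(\cdot)$, are absolute. We write $\mathbf e(t)=\exp(2\pi\mathrm it)$, and $\|t\|_{\mathbb T}$ for the distance from $t$ to $\mathbb Z$.

For each integer $d\ge1024$ we construct a 3-regular Cayley graph with
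$$\kappa_1\ge cd^3,\qquad \kappa_{C_1d}\le C,\tag{7}$$
where $C_1$ is a fixed integer. The theorem follows with $d=\lfloor n/C_1\rfloor$. For the finitely many smaller $n$, take the complete graph on four vertices.

We use three published facts.

- **(F1)** There is $c>0$ such that every $\mathbb R^d$ contains a self-dual lattice of minimum distance at least $c\sqrt d$ (Conway–Thompson, [13, Ch. II, Thm. 9.5]).
- **(F2)** The alternating groups have generating sets of bounded size whose Cayley graphs have spectral gap bounded away from zero [12, Thm. 2].
- **(F3)** Every even permutation is a commutator in the symmetric group [17].

#### Step 1: A sharply peaked trigonometric polynomial

**Lemma 4.** There are a set $S=-S\subset\mathbb Q^d$ containing $0$ and real coefficients $p_s=p_{-s}$ with the following properties. We have $|S|\le e^{Cd}$ and $|s|\le4$ for all $s\in S$. The function $p(\theta)=\sum_{s\in S}p_s\mathbf e(\langle s,\theta\rangle)$ satisfies $p(0)=0$, $0\le p\le1$, and
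$$p(\theta)+p(\theta')\ge1/4\quad\text{whenever }1\le|\theta-\theta'|\le d.\tag{8}$$

*Proof.* Rescale the lattice of (F1) and perturb its basis slightly. This gives a lattice $\Lambda\subset\mathbb Q^d$ of minimum distance at least $c$, whose dual $\Lambda^*$ has minimum distance at least $4d$. Let $S=\{s\in\Lambda:|s|\le4\}$. Comparing volumes gives $|S|\le e^{Cd}$.

With $\operatorname{sinc}t=\sin(\pi t)/(\pi t)$, define
$$\phi(\theta)=\operatorname{sinc}^2(|\theta|)\operatorname{sinc}^{2d}(|\theta|/d),\qquad\Phi(\theta)=\sum_{y\in\Lambda^*}\phi(\theta+y).$$
The function $\phi$ is integrable. It extends to an entire function on $\mathbb C^d$, because $\operatorname{sinc}$ is even. If $w^2=\sum_jz_j^2$, then $|\operatorname{Im}w|\le|\operatorname{Im}z|$. Hence $|\phi(z)|\le e^{4\pi|\operatorname{Im}z|}$.

By the Paley–Wiener theorem, the Fourier transform of $\phi$ vanishes outside the ball of radius $2$. So $\Phi$ is a real even trigonometric polynomial whose frequencies lie in $\Lambda$ and have norm at most $2$.

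At most one point of $\theta+\Lambda^*$ has norm below $2d$. For $j\ge1$, at most $(j+2)^d$ points have norm in $[2dj,2d(j+1))$, and at these points $\phi\le(2\pi j)^{-2d}$. Their total contribution to $\Phi(\theta)$ is at most $\sum_{j\ge1}(13j)^{-d}<0.01$. Consequently $0\le\Phi\le1.01$ and $\Phi(0)\ge1$. Moreover, $\Phi(\theta)\le4/\pi^2+0.01<1/2$ whenever $\operatorname{dist}(\theta,\Lambda^*)\ge1/2$.

Take $p=(1-\Phi/\Phi(0))^2$, whose frequencies lie in $S$. If $1\le|\theta-\theta'|\le d$, then at least one of $\theta,\theta'$ is at distance at least $1/2$ from $\Lambda^*$. This gives (8). ∎

#### Step 2: Encoding all frequencies in one function

Fix an integer $q\ge1$ with $qS\subset\mathbb Z^d$.

**Lemma 5.** There are a finite set $\Omega$, functions $v:\Omega\to\mathbb Z$ and $\xi:\Omega\to\mathbb Z^d$, and four even permutations of $\Omega$ such that:

1. On a subset $\Omega_0$ with $|\Omega_0|\ge c_0|\Omega|$, the pair $(\xi,v)$ is uniformly distributed on $\{\pm1\}^d\times\{-q,\dots,q\}$. Here $c_0>0$ is absolute.
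2. The function $v$ takes the values $k$ and $-k$ equally often, and the mean of $v^2$ is $O(q^2)$.
3. For each $s\in S$ there is a word $w_s$ of length $O(d)$ in the four permutations and their inverses, such that
$$v\circ w_s-v\circ w_{-s}=2q\langle s,\xi\rangle .$$

*Proof.* On $X_0=\{\pm1\}^d\times\{-q,\dots,q\}$ define $y_s(\xi,z)=z+q\langle s,\xi\rangle$. Let $\nu_k$ be the maximum, over $s\in S$, of the number of points of $X_0$ at which $y_s=k$. Then $\nu_k=\nu_{-k}$, and only finitely many $\nu_k$ are nonzero.

For each $\xi$, at most one $z$ gives $y_s=k$, and this requires $|\langle s,\xi\rangle|\ge|k|/q-1$. Since $|s|\le4$, Hoeffding's inequality gives
$$\nu_k\le2^{d+1}\exp\big(-(|k|/q-1)_+^2/32\big).$$
Thus $\sum_k\nu_k=O(|X_0|)$ and $\sum_kk^2\nu_k=O(q^2|X_0|)$.

Enlarge $X_0$ to a set $X$ of size $\sum_k\nu_k$. Extend each $y_s$ to $X$ so that it takes each value $k$ exactly $\nu_k$ times. The functions $y_s$ and $y_{-s}$ have the same distribution on $X_0$, so we may choose their extensions to agree off $X_0$. Setting $\xi=0$ off $X_0$, we get $y_s-y_{-s}=2q\langle s,\xi\rangle$ on all of $X$. Also, $y_s=y_0\circ\pi_s$ for some permutation $\pi_s$ of $X$.

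Let $\Omega=X^S\times\{1,2\}$, and denote the coordinates in the first factor by $\omega_s$. The permutations below leave the second factor unchanged, so they are even. Define
$$v(\omega)=y_0(\omega_0),\qquad\xi(\omega)=\xi(\omega_0),\qquad\Omega_0=\{\omega:\omega_0\in X_0\}.$$
Properties 1 and 2 follow.

The first permutation, $\pi$, applies $\pi_s$ to coordinate $s$ for all $s$ at once. For the other three, arrange $S$ in a binary tree with root $0$ and depth at most $\log_2|S|$. Color its edges properly with three colors. Each color defines the permutation of $\Omega$ that swaps coordinates along all edges of that color.

Following the path from $0$ to $s$ gives a word $g_s$ of length $O(d)$ with $(g_s\omega)_s=\omega_0$ for all $\omega$. Then $w_s=g_s^{-1}\pi g_s$ satisfies $(w_s\omega)_0=\pi_s(\omega_0)$. Hence $v(w_s\omega)=y_s(\omega_0)$, which proves property 3. ∎

#### Step 3: A well-conditioned controller on a semidirect product

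Fix an odd integer $m$ with
$$qd^{3/2}\le m\le2qd^{3/2}.$$
Note that $|\Omega|\ge2^d(2q+1)>m$.

Let $A$ be the group of functions $a:\Omega\to\mathbb Z_m$ with sum zero. By Lemma 5, $v\in A$ after reduction modulo $m$. On $\Omega\times\mathbb Z_m$, let $a\in A$ act by $\mathsf t_a(\omega,j)=(\omega,j+a(\omega))$. Let permutations $h$ of $\Omega$ act on the first coordinate. Then $h^{-1}\mathsf t_ah=\mathsf t_{a\circ h}$. We obtain groups
$$\Gamma_0=A\rtimes\operatorname{Alt}(\Omega)\ \triangleleft\ \Gamma_1=A\rtimes\operatorname{Sym}(\Omega).$$
Let $Z\subset\operatorname{Alt}(\Omega)$ be the generating set of (F2). Let $\mathcal S_0$ consist of $\mathsf t_v$, the four permutations of Lemma 5, and $Z$. Its size is bounded.

**Lemma 6.** There is a self-adjoint element $Q$ of the real group algebra of $\Gamma_0$, supported on words of length $O(d)$ in $\mathcal S_0^{\pm1}$, such that in every unitary representation
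$$c(I-\Pi)\preceq Q\preceq C(I-\Pi).$$
Here $\Pi$ is the projection onto the $\Gamma_0$-invariant vectors.

*Proof.* **Definition.** Let $a_s=2dq\langle s,\xi\rangle$, reduced modulo $m$. By Lemma 5,
$$\mathsf t_{a_s}=(w_s^{-1}\mathsf t_v^{\,d}w_s)(w_{-s}^{-1}\mathsf t_v^{-d}w_{-s}),$$
which is a word of length $O(d)$. Define $V=\frac1d\sum_{j=0}^{d-1}\mathsf t_v^{\,j}$ and
$$M=\frac12\Big(\sum_{s\in S}p_s\mathsf t_{a_s}+I-V^*V\Big),\qquad B=\sum_{h\in Z}(2I-h-h^{-1}),\qquad Q=M+B.$$

Every character of $A$ has the form $a\mapsto\mathbf e\big(\sum_\omega\chi(\omega)a(\omega)/m\big)$ with $\chi:\Omega\to\mathbb Z$. On its eigenspace, $M$ acts as the scalar
$$\mu(\chi)=\tfrac12\big(p(\theta(\chi))+\varphi(t(\chi))\big),$$
where
$$\theta(\chi)=\frac{2dq}m\sum_\omega\chi(\omega)\xi(\omega),\qquad t(\chi)=\frac1m\sum_\omega\chi(\omega)v(\omega),\qquad\varphi(t)=1-\Big|\frac1d\sum_{j=0}^{d-1}\mathbf e(jt)\Big|^2 .$$
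Thus $0\preceq M\preceq I$ and $\mu(0)=0$. The upper bound on $Q$ follows. Since $|\sin\pi t|\ge2\|t\|_{\mathbb T}$, we have $\varphi(t)\ge3/4$ for $\|t\|_{\mathbb T}\ge1/d$. Therefore
$$\varphi(t)+\varphi(t')\ge3/4\quad\text{whenever }\|t-t'\|_{\mathbb T}\ge2/d.\tag{9}$$

**Averaging over an orbit.** We claim that every nontrivial character satisfies
$$\mathbb E_{h\in\operatorname{Alt}(\Omega)}\,\mu(\chi\circ h)\ge c_0^2/64.\tag{10}$$
The number $\mu(\chi)$ depends only on $\chi$ modulo $m$. As $|\Omega|>m$, some transposition fixes $\chi$ modulo $m$. We may therefore average over $\operatorname{Sym}(\Omega)$ instead.

Since the character is nontrivial, $\chi$ is not constant modulo $m$. Choose two entries, and integer representatives, whose difference $k$ lies in $[1,m/2]$. A uniformly random rearrangement $\tilde\chi$ places these entries at a uniformly random pair of distinct positions $\omega,\omega'$. Exchanging them gives $\tilde\chi'$, which has the same law as $\tilde\chi$. The differences are
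$$\eta=\theta(\tilde\chi)-\theta(\tilde\chi')=\frac{2dqk}m\big(\xi(\omega)-\xi(\omega')\big),\qquad\delta=t(\tilde\chi)-t(\tilde\chi')=\frac km\big(v(\omega)-v(\omega')\big).$$
Let $\mathcal E$ be the event that $1\le|\eta|\le d$ or $\|\delta\|_{\mathbb T}\ge2/d$. On $\mathcal E$, (8) and (9) give $\mu(\tilde\chi)+\mu(\tilde\chi')\ge1/8$. So (10) follows if $\mathbb P(\mathcal E)\ge c_0^2/4$.

The event $\mathcal E$ fails when $\omega=\omega'$. It therefore suffices to prove this bound for independent uniform $\omega,\omega'$. Both lie in $\Omega_0$ with probability at least $c_0^2$, and we condition on this.

*Case $k\le d/4$.* With probability at least $1/2$ we have $\langle\xi(\omega),\xi(\omega')\rangle\le0$. Then $\sqrt{2d}\le|\xi(\omega)-\xi(\omega')|\le2\sqrt d$. By the choice of $m$, $\sqrt2\,k\le|\eta|\le4k$, so $\mathcal E$ holds.

*Case $k>d/4$.* Now $u=k/m$ satisfies $1/(8q\sqrt d)<u\le1/2$. Let $j=\lceil4/(du)\rceil$. Since $d\ge1024$, we have $1\le j\le q$. Also $\|ju\|_{\mathbb T}\ge4/d$, because either $j=1$ and $u\ge4/d$, or $ju\in[4/d,8/d]$.

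Fix $v(\omega')$. For each $z\in\{-q,\dots,0\}$, at least one of the values $v(\omega)=z$ and $v(\omega)=z+j$ gives $\|\delta\|_{\mathbb T}\ge2/d$. Each value occurs in at most two of these pairs. So at least $(q+1)/2$ of the $2q+1$ equally likely values give $\mathcal E$. This is a fraction of at least $1/4$, and (10) is proved.

**Combining the two factors.** The last step is the usual argument for semidirect products; cf. [15]. Let $\Pi f=0$, and let $f_0$ be the projection of $f$ onto the $\operatorname{Alt}(\Omega)$-invariant vectors. By (F2),
$$\langle Bf,f\rangle\ge c\|f-f_0\|^2.$$
The average of $f_0$ over $A$ is $\Pi f=0$, so $f_0$ has no component in the trivial character of $A$. Also $\langle Mf_0,f_0\rangle$ is unchanged if $M$ is replaced by the average of its conjugates under $\operatorname{Alt}(\Omega)$. Hence (10) and $0\preceq M\preceq I$ give
$$\frac{c_0^2}{64}\|f_0\|^2\le\langle Mf_0,f_0\rangle\le2\langle Mf,f\rangle+2\|f-f_0\|^2 .$$
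The last two displays yield $\langle Qf,f\rangle\ge c\|f\|^2$. ∎

Lemma 6 also shows that $\mathcal S_0$ generates $\Gamma_0$. Indeed, $Q$ annihilates every vector fixed by $\mathcal S_0$, so in the regular representation every such vector is $\Gamma_0$-invariant.

#### Step 4: Reduction to degree three

We adapt the wreath-product embedding of [16]. By an involution we mean an element of order at most two.

Every permutation is a product of two involutions, and $xyx^{-1}y^{-1}=x^2(x^{-1}y)^2y^{-2}$. By (F3), each permutation in $\mathcal S_0$ is thus a product of three elements $(\sigma\sigma')^2$, with $\sigma,\sigma'$ involutions in $\operatorname{Sym}(\Omega)$.

For $\mathsf t_v$, choose an involution $\sigma$ of $\Omega$ with $v\circ\sigma=-v$, which exists by Lemma 5. As $m$ is odd, $v/2\in A$ is well defined. Then $\sigma_*=\mathsf t_{v/2}\,\sigma$ is an involution, and $(\sigma_*\sigma)^2=\mathsf t_v$.

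We obtain a list $\sigma_1,\dots,\sigma_\ell$ of involutions in $\Gamma_1$, with $\ell=O(1)$ and repetitions allowed. One of them is $\sigma_*$, and the others lie in $\operatorname{Sym}(\Omega)$. Each element of $\mathcal S_0$ is a product of at most three elements $(\sigma_i\sigma_j)^2$ with $i\ne j$.

Let $r=2^{\ell+2}$, and view $\mathcal Y=\mathbb Z_r\times\Omega\times\mathbb Z_m$ as $r$ blocks. Let $\mathsf s$ shift the blocks cyclically. Let $\mathsf a$ act as $\sigma_i$ on block $2^i$ for each $i$, and trivially on the other blocks. Our graph is the Cayley graph of $\Gamma=\langle\mathsf a,\mathsf s\rangle$, in which $g$ is adjacent to $g\mathsf a$, $g\mathsf s$ and $g\mathsf s^{-1}$. It is simple, connected and 3-regular.

The conjugate $\mathsf a_i=\mathsf s^{-2^i}\mathsf a\,\mathsf s^{2^i}$ acts as $\sigma_{i'}$ on block $2^{i'}-2^i$ for each $i'$. Suppose $i\ne j$ and $2^{i'}-2^i\equiv2^{j'}-2^j\pmod r$. Then $2^{i'}+2^j=2^{j'}+2^i$, which forces $i'=i$ and $j'=j$. So block $0$ is the only block on which both $\mathsf a_i$ and $\mathsf a_j$ can act nontrivially. It follows that $(\mathsf a_i\mathsf a_j)^2$ acts as $(\sigma_i\sigma_j)^2$ on block $0$ and trivially elsewhere.

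Consequently, each element of $\mathcal S_0$, acting on any single block, is a word of bounded length in $\mathsf a,\mathsf s^{\pm1}$. In particular $\Gamma$ contains $\Gamma_0^r$. This subgroup is normal and has index at most $r2^r=O(1)$.

#### Step 5: The two estimates

**Upper bound on $\kappa_{C_1d}$.** Let $\Gamma$ act on $\ell^2(\Gamma)$ by right translation. Let $Q_i$ and $\Pi_i$ be the operators of Lemma 6 for the copy of $\Gamma_0$ on block $i$. Define
$$K=L+\sum_{i\in\mathbb Z_r}Q_i .$$
Then $K\in\mathcal K_{C_1d}$ for a suitable $C_1$, and $0\preceq K\preceq CI$.

By normality, $K$ preserves the space of $\Gamma_0^r$-invariant functions and its orthogonal complement. The projections $\Pi_i$ commute, so $\sum_iQ_i\succeq c\,(I-\prod_i\Pi_i)$. Thus $K\succeq cI$ on the complement.

On the invariant functions, $L$ is the Laplacian of a connected multigraph with boundedly many vertices. Hence $K\succeq cI$ on those of mean zero. This proves $\kappa_{C_1d}\le C$.

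**Lower bound on $\kappa_1$.** The group $\Gamma$ acts transitively on $\mathcal Y$. Define $F(i,\omega,j)=\mathbf e(2j/m)$, fix $y\in\mathcal Y$, and set $f(g)=F(g^{-1}y)$. For uniform $g$, the point $g^{-1}y$ is uniform on $\mathcal Y$. So $f$ has mean zero and modulus one.

The function $F$ is unchanged by $\mathsf s$. It is also unchanged by $\mathsf a$, except on the block that carries $\sigma_*$, where it is multiplied by $\mathbf e(v(\sigma\omega)/m)$. By Lemma 5,
$$\gamma\le\mathbb E_g|f(g\mathsf a)-f(g)|^2\le\frac{4\pi^2\,\mathbb E_\omega v(\omega)^2}{m^2}\le\frac{Cq^2}{m^2}\le\frac C{d^3}.$$
Lemma 2 gives $\kappa_1\ge cd^3$. This proves (7). ∎

### D. Proof of Lemma 3

Tessera and Tointon [10, Corollary 1.5] prove the following. For each integer $k\ge1$ there is $C$ such that, in a connected vertex-transitive graph, $b_n\le n^{k+1}/C$ for some $n\ge C$ implies $b_{n'}\le C(n'/n)^kb_n$ for all $n'\ge n$. Taking $k=\lfloor p\rfloor$, we obtain for each real $p\ge1$ a constant $C_p$ such that
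$$C_p\le n\le D\ \text{ and }\ b_n\le n^p\quad\Longrightarrow\quad N\le C_p\,(D/n)^p\,b_n.\tag{11}$$

If $D$ is bounded in terms of $A$ and $r$, the lemma follows from $\kappa_n\ge1$. Otherwise $b_{\lfloor D/4\rfloor}\le AD^r\le\lfloor D/4\rfloor^{r+1}$, and (11) gives $b_{\lfloor D/4\rfloor}\ge cN$ with $c=c(r)$.

As in the moderate growth argument of [18], we test with a distance function. Choose vertices $o,o'$ at distance $D$, and put $x_i=\operatorname{dist}(o,i)$. The balls of radius $\lfloor D/4\rfloor$ around $o$ and $o'$ show that $\operatorname{Var}(x)\ge c^2D^2/4$ under the uniform measure.

Let $K\in\mathcal K_n$ attain $\kappa_n$, with $\lambda_N(K)=1$. The function
$$g(t)=\frac1N\sum_{i,j}K_{ij}\cos\big(t(x_i-x_j)\big)$$
is a trigonometric polynomial of degree at most $n$. It is the Rayleigh quotient of $K$ at the vector $(e^{\mathrm itx_j})_j$, so it takes values in $[0,1]$. Bernstein's inequality applied to $g-\frac12$ gives
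$$\frac{n^2}2\ge g''(0)=\frac2Nx^\top Kx\ge\frac{2\operatorname{Var}(x)}{\kappa_n}.$$
Hence $\kappa_n\ge c^2D^2/n^2$. ∎

### E. Proof of Theorem 3

Set $p=(2-\alpha)/\beta$, $r=1+3/\beta$, and $J=\max\{1,D^{2-\alpha}N^{-\beta}\}$. By Lemmas 1 and 2,
$$T_n\asymp n^\alpha b_n^\beta\kappa_n,\qquad T_1\asymp\kappa_1\lesssim D^2,\qquad T_D\asymp D^\alpha N^\beta .$$
It suffices to prove that $\min\{T_1,T_D\}\lesssim T_1/J$ and that $T_n\gtrsim T_1/J$ for all $1\le n\le D$.

**Upper bound.** If $J=1$ there is nothing to prove. If $J>1$, then $N<D^p$, and so $p>1$. Lemma 3 gives $T_1\gtrsim D^2$. Therefore $T_D\asymp D^2/J\lesssim T_1/J$.

**Lower bound, small radius or fast growth.** Let $n_0$ exceed $C_r$, and also $C_p$ if $p>1$. If $n\le n_0$, Theorem 1(a) gives $T_n\gtrsim T_1$. If $b_n>n^r$, then
$$b_n^\beta\ge n^2b_n^{\beta/3}\gtrsim n^2(1+\log b_n),$$
and Proposition 1 gives $T_n\gtrsim\kappa_1\asymp T_1$.

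**Lower bound, slow growth.** It remains to treat $n>n_0$ with $b_n\le n^r$. By (11), $N\le C_rD^r$. Lemma 3 then gives
$$T_n\gtrsim D^2n^{\alpha-2}b_n^\beta=D^2\,(b_n/n^p)^\beta .$$
If $b_n\ge n^p$, the right-hand side is at least $D^2\gtrsim T_1$. If $b_n<n^p$, then $p>1$ because $b_n>n$. In that case (11) gives $b_n/n^p\gtrsim N/D^p$, and
$$T_n\gtrsim D^2\,\frac{N^\beta}{D^{2-\alpha}}\gtrsim\frac{T_1}J .\qquad∎$$
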